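# P2P Streaming Capacity under Total Degree Bounds: Constant-Factor Degree Relaxation on Undirected Overlays without Helpers

Claude

*Autonomous unpublished manuscript*

***Abstract*—A peer-to-peer (P2P) stream is carried by many multicast trees, and a peer needs a connection to every neighbor that it meets in any of them. We study the largest rate achievable when each peer $v$ may hold $D(v)$ connections in total. The overlay is an arbitrary undirected graph, the uplink capacities are arbitrary, and every peer other than the source is a receiver. Deciding whether this capacity is positive is NP-hard, so the degree bounds must be relaxed. We show that a constant factor suffices. A deterministic polynomial-time algorithm achieves a $1-\varepsilon$ fraction of the capacity with $O(D(v)/\varepsilon^2)$ connections at each peer. A second algorithm achieves an $\Omega(\varepsilon^3)$ fraction with $(1+\varepsilon)D(v)+8$ connections. The constants depend neither on the size of the network nor on the spread of the uplink capacities. The first result extends to concurrent sessions when each peer joins a bounded number of them.**

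**We also show that, unless P = NP, rate and degrees cannot both be approximated arbitrarily well, and helper nodes force a logarithmic degree relaxation. If only connections to children are counted, the first result persists for a bounded spread of capacities. For unbounded spread, polylogarithmic guarantees in that model would give a polynomial-time subpolynomial approximation for Directed Steiner Tree.**

## I. Introduction

We are given a graph with a source, and each node has an upload capacity and a budget of connections. Which connections should be opened, and which spanning trees should run over them at which rates, so that the total rate is as large as possible? This is the P2P streaming capacity problem under total degree bounds.

Sengupta, Liu, Chen, Chiang, Li and Chou [1] classified streaming capacity problems and developed primal-dual algorithms for them. Their degree bounds apply to each tree separately. In their experiments, a bound of two children per tree still left peers with about fifty children overall. They concluded that a bound across all trees is needed, and left the resulting capacity computation open.

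Later guarantees concern full mesh overlays. Liu et al. [2] proved that the general problem is NP-complete. For the full mesh they gave a $1/2$-approximation under out-degree bounds, and a construction that is near-optimal with high probability when degrees are logarithmic. Beaumont, Eyraud-Dubois and Agrawal [3] handled the full mesh with a small additive increase of the degrees. For general overlays, Zhang, Shao, Chen and Jiang [4] bounded the number of connections of each peer and designed a Markov chain whose stationary distribution is near-optimal. It comes with no polynomial bound on the convergence time, and they noted that no efficient approximation was available even centrally. We know of no later one.

There are two obstacles. First, one cannot simply sparsify an optimal unconstrained solution. Suppose that the source reaches the rest of the network only through $m$ peers of capacity $1/m$. Then rate $1/2$ requires $m/2$ connections at the source. Second, peers of small capacity force the use of many trees. Algorithms for degree-bounded spanning trees [5], [6] control each tree, but not their union.

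In this paper, we give constant-factor bicriteria approximations for every undirected overlay without helpers. The main idea is that a peer of small capacity must itself be fed at the full rate. The connections that feed it can therefore also carry everything it relays, at small relative cost. Following these connections backwards leads to a peer of large capacity, which we call its *home*. An exchange argument shows that any choice of homes is compatible with an optimal solution. This reduces the problem to one spanning tree polytope, which we round with a loss that does not accumulate.

The rounding builds on the counting argument of Beck and Fiala [7], on iterative relaxation [5], [6], and on the refinement of matroids along tight sets used by Linhares et al. [8]. Hershkowitz, Klein and Zenklusen [9] drop covering constraints at a small loss of connectivity, as we do. The use of domination to obtain short connecting paths appears in Censor-Hillel, Ghaffari and Kuhn [10].

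Section II defines the model. Sections III and IV treat single and multiple sessions, and Section V states the modules that the algorithms share. Section VI gives the hardness results, and Section VII concludes. The proofs are in the appendices.

## II. P2P Streaming Model and Capacity Definition

The overlay is a simple undirected graph $G=(V,E)$ with $n\ge2$ nodes and a source $s$. Every other node is a receiver, and an edge can carry data in either direction. Node $v$ has a rational uplink capacity $C(v)\ge0$ and an integer degree bound $D(v)\ge1$. We assume that $G$ is connected and $C(s)>0$, since otherwise the capacity is zero. Let $C_{\min}$ be the smallest positive capacity.

A *multi-tree* assigns a rate $y_t\ge0$ to each spanning tree $t$ rooted at $s$. Its rate is $\sum_t y_t$. If $m_{v,t}$ is the number of children of $v$ in $t$, the multi-tree is *feasible* when
$$\sum_t m_{v,t}\,y_t\le C(v)\qquad\forall v\in V.$$
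The *connection degree* of $v$ is its number of distinct neighbors in the trees of positive rate. Its *total out-degree* is its number of distinct children in these trees.

The capacity $r^*$ is the largest feasible rate with connection degrees at most $D$. The capacity $r^+$ is the largest feasible rate with total out-degrees at most $D$. The first kind of bound is the one in [4], and the second is the one raised in [1]. Table I summarizes the results.

| Bound on | Fraction of capacity | Degree allowed | Status |
|---|---|---|---|
| Connections | $1-\varepsilon$ | $O(D/\varepsilon^2)$ | Polynomial (Theorem 1) |
| Connections | $\Omega(\varepsilon^3)$ | $(1+\varepsilon)D+8$ | Polynomial (Theorem 2) |
| Children, $\rho=C(s)/C_{\min}$ | $1-\varepsilon$ | $O((D+\rho)/\varepsilon^2)$ | Polynomial (Corollary 3) |
| Connections, $q$ sessions per peer | $1-\varepsilon$ | $O(q^3D/\varepsilon^2)$ | Polynomial (Theorem 4) |
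| Connections | $1$ | $c_0D\log n$ | NP-hard (Theorem 8) |
| Connections | above $8/9$ | $(1+c_0)D+O(1)$ | NP-hard (Theorem 8) |
| Connections, with helpers | any positive | $c_0D\log n$ | NP-hard (Theorem 8) |
| Children | $1/\mathrm{polylog}\,n$ | $D\,\mathrm{polylog}\,n$ | Conditionally hard (Theorem 9) |

Table I. Results for undirected overlays, without helpers unless stated. Here $c_0>0$ is an absolute constant.

We write $\delta(v)$ for the edges at $v$. For rates $x$ on arcs (directed edges), $x^-(S)$ is the total rate entering the node set $S$, and $x^+(v)$ is the total rate leaving $v$. We use three known facts.

**Fact A** (Edmonds [11], Gabow and Manu [12]). If $x\ge0$ and $x^-(S)\ge r$ for every nonempty $S\subseteq V-s$, then a multi-tree of rate $r$ that loads each arc by at most $x$ can be found in polynomial time.

**Fact B** (see [13]). Let $M$ be a matroid on $N$ with rank function $\mathrm{rk}$. The convex hull of its bases is
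$$B(M)=\{z\ge0:\ z(S)\le \mathrm{rk}(S)\ \forall S\subseteq N,\ z(N)=\mathrm{rk}(N)\}.$$
Say that $z\ge0$ *covers* $M$ if it dominates a point of $B(M)$. This holds exactly when $z(S)\ge \mathrm{rk}(N)-\mathrm{rk}(N\setminus S)$ for all $S$. Separation, finding tight sets, finding a dominated point, and decomposition into bases take polynomial time. A base of $M|S$ together with a base of $M/S$ is a base of $M$.

**Fact C** (Király, Lau and Singh [6]). Let $M$ be a matroid on a set of edges, and let $z\in B(M)$. A base $J$ with $|J\cap\delta(v)|\le\lceil z(\delta(v))\rceil+1$ for all $v$ can be found in polynomial time.

## III. Single Session

### A. Problem Formulation

Fix a target rate $0<r\le C(s)$ and a threshold $\theta\in(0,1)$. We measure rates in units of $r$, so that $v$ has capacity $c(v)=C(v)/r$. The *strong* nodes are $A=\{v:c(v)\ge\theta\}$, and the *weak* nodes are $W=V\setminus A$. The source is strong.

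Set $\kappa_v=1$ on $A$ and $\kappa_v=c(v)$ on $W$. For $e=uv$ set $\kappa_e=\min(\kappa_u,\kappa_v)$. Set $\sigma_v=1$ on $A-s$ and $\sigma_v=0$ elsewhere. Then
$$\sigma_v\le\kappa_v\le c(v)/\theta. \tag{1}$$
For edge weights $w$ and arc rates $f$, we count connections at a node $p$ fractionally by
$$\langle w\rangle_p=\sum_{e\in\delta(p)}\frac{w_e}{\kappa_e},\qquad \langle f\rangle_p=\sum_{(u,v):\,p\in\{u,v\}}\frac{f_{uv}}{\kappa_u}.$$
A variable whose denominator is zero is fixed at zero and omitted from these sums.

*Feedings.* A *feeding* of $U\subseteq W$ is a vector $f\ge0$ on the arcs with head in $U$, such that each node of $U$ receives total rate one. If $U$ is not named, it is $W$. Every feeding satisfies
$$f^-(S)\ge|S|-\sum_{u\in S}f^+(u)\qquad\forall S\subseteq W. \tag{2}$$
A feeding is *light* if $f^+(u)\le1/2$ for all $u\in W$.

*Homes.* Fix a light feeding $\varphi$. The *home walk* moves from a weak node $v$ to $u$ with probability $\varphi_{uv}$, and stops at the first strong node. By (2), no nonempty subset of $W$ is closed under this walk. It therefore stops after finite expected time. Let $\mu_v(a)$ be the probability that the walk from $v$ stops at $a$. The walk from a strong node has length zero.

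*The virtual graph.* Fix an order of the two ends of each edge. The virtual graph is a multigraph on $A$. For each $e=uv\in E$ and each pair $a\ne b$ with $\mu_u(a)\mu_v(b)>0$, it has an edge $(e,a,b)$ joining $a$ and $b$. It is connected because $G$ is. Let $M$ be its graphic matroid, and let the *bundle* $N_e$ consist of the virtual edges that arise from $e$.

**Single-Session Relaxation.** Find $z\in B(M)$, $w\ge0$, a feeding $f$, and loads $0\le\ell_p\le c(p)$ such that
$$z_{e,a,b}\le w_e\,\mu_u(a)\mu_v(b)\qquad\forall (e,a,b),\ e=uv, \tag{3}$$
$$w(\delta(v))\le2\theta\qquad\forall v\in W, \tag{4}$$
$$\langle w\rangle_p\le D(p),\quad\langle f\rangle_p\le3D(p)\qquad\forall p\in V, \tag{5}$$
$$\sum_{e\in\delta(p)}z(N_e)-\sigma_p+f^+(p)\le\ell_p+2\theta c(p)\qquad\forall p\in V. \tag{6}$$
For fixed $\varphi$ this is a linear program, and it can be solved in polynomial time. The vector $z$ connects the strong nodes, and $f$ supplies the weak ones. The feeding $\varphi$ only defines the homes, and will carry little traffic.

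### B. Algorithm and Performance

Figure 1 gives the algorithm for one target rate. We run it on a geometric sequence of targets and keep the best output.

```
Home-Routing Algorithm (target r, threshold θ)

1. Find a feeding f with f⁺(p) ≤ c(p) and ⟨f⟩_p ≤ 2D(p) for all p.
   Sparsify it (Lemma 6) to obtain φ.
2. Compute the homes and solve the relaxation (3)-(6).
3. Round (z,w) by Lemma 5, and the new feeding by Lemma 6.
4. Route the virtual edges along home walks (Lemma 7).
   Add the feeding from Step 3.
5. Extract a multi-tree (Fact A) and scale it to feasibility.

Reject r if a linear program is infeasible.
```

Fig. 1. The algorithm for a single session.

The following theorem is proved in Appendix A.

**Theorem 1.** *For every undirected overlay without helpers and every $\varepsilon\in(0,1)$, a deterministic algorithm finds a feasible multi-tree of rate at least $(1-\varepsilon)r^*$ in which each node $v$ has connection degree $O(D(v)/\varepsilon^2)$. The implied constant is absolute. The running time is polynomial in the input size and $1/\varepsilon$.*

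Some violation of the bounds is unavoidable unless P = NP. With unit capacities and $D\equiv2$, we have $r^*>0$ exactly when $G$ has a Hamiltonian path. The next theorem, proved in Appendix B, keeps the violation small and loses a constant factor in rate.

**Theorem 2.** *In the same setting, a deterministic polynomial-time algorithm finds a feasible multi-tree of rate $\Omega(\varepsilon^3)\,r^*$ in which each node $v$ has connection degree at most $(1+\varepsilon)D(v)+8$.*

The first algorithm also competes with solutions in which only the children are counted.

**Corollary 3.** *In the same setting, let $\rho=C(s)/C_{\min}$. A feasible multi-tree of rate at least $(1-\varepsilon)r^+$ with connection degrees, and hence total out-degrees, $O((D(v)+\rho)/\varepsilon^2)$ can be found in time polynomial in the input size and $1/\varepsilon$.*

For the uplink capacities used in the degree experiments of [1], $\rho\le12$.

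## IV. Multiple Sessions

### A. Problem Formulation

Session $k$ has a member set $V^k$ of at least two nodes, a source $s^k\in V^k$, and a demand $r^k>0$. Its trees are spanning trees of $G[V^k]$. All sessions share the uplinks and the connections. Let $\lambda^*$ be the largest $\lambda$ for which the rates $\lambda r^k$ are simultaneously feasible with connection degrees at most $D$. Varying the demands traces the boundary of the capacity region.

### B. Algorithm and Performance

We compute homes separately for each session, and couple the relaxations through their load variables. The following theorem is proved in Appendix C.

**Theorem 4.** *Suppose that the overlay is undirected, the sessions have no helpers, and each node belongs to at most $q$ sessions. For $\varepsilon\in(0,1)$, the rates $(1-\varepsilon)\lambda^*r^k$ can be achieved simultaneously with connection degrees $O(q^3D(v)/\varepsilon^2)$, in time polynomial in the input size and $1/\varepsilon$.*

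## V. Computing a Sparse Peering Graph

The three lemmas of this section are proved in Appendix D.

### A. Rounding Bundles

Opening a connection makes a whole bundle of virtual edges available. Suppose that we kept bundle $i$ with probability $\pi_i$ and scaled it by $1/\pi_i$. This would preserve all constraints in expectation. The next lemma nearly preserves them with certainty, provided that the scaled bundles are small.

**Lemma 5.** *Let $M$ be a matroid whose ground set is partitioned into bundles $N_1,\dots,N_m$, and let $z\in B(M)$. Let $\gamma>0$ and $\pi\in[0,1]^m$ satisfy $z(N_i)\le\gamma\pi_i$ whenever $\pi_i<1$. Let a nonnegative matrix with $m$ columns and at most $d$ nonzero entries per column be given, where $(d+1)\gamma<1$. In polynomial time one can find $\hat z\in B(M)$ and multipliers $\xi_i\in\{0,1/\pi_i\}$, with $\xi_i=0$ if $\pi_i=0$, such that*

1. *$\hat z_j\le\xi_iz_j/(1-(d+1)\gamma)$ for all $j\in N_i$;*
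2. *every row $R$ satisfies $\sum_iR_i\xi_i\le\sum_iR_i+d\max\{R_i/\pi_i:0<\pi_i<1\}$.*

An empty maximum is zero. The *counting row* of an index set $Y$ has $R_i=\pi_i$ on $Y$ and zeros elsewhere. It ensures that at most $\pi(Y)+d$ bundles of $Y$ are kept.

**Lemma 6.** *Let $f$ be a feeding of $U$. Let $\eta>0$ and $\gamma<1/4$ satisfy $\eta\kappa_u\le\gamma$ whenever $f^+(u)>0$. In polynomial time one can find a feeding $\hat f$ of $U$, supported within the support of $f$, that uses at most $\langle f\rangle_p/\eta+3$ arcs at each node $p$ and satisfies*
$$\hat f^+(p)\le\frac{f^+(p)+3\eta\kappa_p}{1-4\gamma}.$$

### B. Routing Virtual Edges

**Lemma 7.** *Let $\varphi$ be a light feeding, with virtual matroid $M$. Let $z\in B(M)$ and $w\ge0$ satisfy (3), and let $w(\delta(v))\le\omega$ for all $v\in W$. In polynomial time one can find arc rates $x$, using only edges in the supports of $w$ and $\varphi$, such that $x^-(S)\ge1$ for every $S\subseteq V-s$ that meets $A$, and*
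$$x^+(p)\le\sum_{e\in\delta(p)}z(N_e)-\sigma_p+2\omega\,\varphi^+(p)\qquad\forall p\in V.$$

This lemma sends data over feeding connections in both directions. That is why the overlay must be undirected, and why we count connections rather than children.

## VI. Limits of Approximation

The following two theorems are proved in Appendix E. A *helper* is a node that may relay data but need not belong to every tree.

**Theorem 8.** *There is a constant $c_0>0$ such that it is NP-hard to find a feasible multi-tree with any one of the following guarantees on undirected overlays:*

1. *rate at least $r^*$ and connection degrees at most $c_0D(v)\log n$;*
2. *rate above $\frac89r^*$ and connection degrees at most $(1+c_0)D(v)+c_1$, for any fixed $c_1$, whenever $r^*>0$;*
3. *when helpers are allowed, positive rate and connection degrees at most $c_0D(v)\log n$, whenever the capacity is positive.*

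If only children are counted, a node can collect a stream from many weak peers while being unable to send it back. An undirected overlay can then simulate a directed one.

**Theorem 9.** *Suppose that, for some constant $a$, a polynomial-time algorithm achieves rate $r^+/\log^an$ with total out-degrees at most $D(v)\log^an$ on all undirected overlays without helpers. Then Directed Steiner Tree has a polynomial-time $n^{o(1)}$-approximation.*

Hajiaghayi and Yun [14] show that a deterministic polynomial-time approximation for Directed Steiner Tree with an effectively subpolynomial ratio would imply FPT = W[1].

## VII. Conclusion

On undirected overlays without helpers, a constant-factor increase in each peer's connections suffices to approach the degree-bounded streaming capacity in polynomial time. Alternatively, the degree bounds can be nearly respected at a constant loss in rate. The algorithms are centralized, and their constants are large and have not been optimized. It remains open whether a constant fraction of the capacity can be achieved with $D(v)+O(1)$ connections when the bounds $D(v)$ are unbounded. The best dependence on $\varepsilon$ is also open.

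## Appendix

### A. Correctness and complexity proof: Single session

Suppose that $r\le r^*$. Scale an optimal multi-tree to rate $r$, and let $T$ equal $t$ with probability $y_t/r$. Let $\ell^*_p\le c(p)$ be the expected number of children of $p$. The *backbone* $T'$ is the union of the paths in $T$ from $s$ to the strong nodes. Define
$$w^*_e=\Pr[e\in T'],\qquad f^*_{uv}=\Pr[u\text{ is the parent of }v]\quad(v\in W).$$

A weak node $v$ has a child with probability at most $c(v)$, and it has one whenever it lies in $T'$. Hence $\Pr[v\in T']\le\kappa_v$ for all $v$. Also $w^*_e\le\kappa_e$ and $f^*_{uv}\le\kappa_u$. At most $D(p)$ edges at $p$ are ever used, so
$$w^*(\delta(p))\le\kappa_p+c(p),\quad (f^*)^+(p)\le c(p),\quad\langle w^*\rangle_p\le D(p),\quad\langle f^*\rangle_p\le2D(p). \tag{7}$$
In particular, the program in Step 1 is feasible.

**Lemma 10.** *Let $T'$ be a tree containing $A$, and let $h:V\to A$ be the identity on $A$. There is an edge set $F\subseteq T'$ whose image under $h$ is a spanning tree on $A$, with one edge for each edge of $F$, such that $\deg_F(v)\le\deg_{T'}(v)-1$ for every weak node $v$ of $T'$.*

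*Proof:* Process the weak nodes of $T'$ one at a time. To process $v$, delete the first edge of the path from $v$ to $h(v)$ in the current tree, and merge $v$ into $h(v)$. The deletion separates these two nodes, so the result is again a tree. Nothing is ever merged into a weak node. The deleted edge is therefore an edge of $T'$ at $v$. Let $F$ consist of the edges that survive. ∎

**Lemma 11.** *If $r\le r^*$ and $\theta\le1/3$, then the relaxation (3)–(6) is feasible for every light feeding $\varphi$.*

*Proof:* Draw $h(v)$ from $\mu_v$, independently for each $v$ and independently of $T$. Let $F$ be given by Lemma 10. Put $w=w^*$, $\ell=\ell^*$, and
$$z_{e,a,b}=\Pr[e\in F,\ h(u)=a,\ h(v)=b],\qquad f_{uv}=\Pr[u\text{ is the parent of }v\mid v\notin T'].$$
The vector $z$ is an average of virtual spanning trees, so $z\in B(M)$. Constraint (3) follows from $F\subseteq T'$ and independence. Since $\Pr[v\notin T']\ge1-\theta$ for weak $v$, we have $f\le f^*/(1-\theta)$. Thus (7) gives (4) and (5).

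For every node $p$, the quantity $\deg_F(p)-\sigma_p$ is at most the number of children of $p$ in $T'$. For weak nodes this is the degree bound of Lemma 10. Moreover, $f^+(p)$ is at most $1/(1-\theta)$ times the expected number of children of $p$ outside $T'$. The left side of (6) is therefore at most $\ell_p/(1-\theta)\le\ell_p+2\theta c(p)$. ∎

**Lemma 12.** *Let $\theta\le1/35$. If both linear programs are feasible, then Steps 1–4 and Fact A give a multi-tree of rate $1-2\theta$ in which each node $p$ uploads at most $\ell_p+32\theta c(p)$ and has at most $6D(p)/\theta^2+12$ connections.*

*Proof:* Put $\gamma=\theta^2$ and $\Lambda=1/(1-7\gamma)\le1+8\theta^2$. By (1), $\gamma\kappa_p\le\theta c(p)$.

In Step 1, apply Lemma 6 with $\eta=\gamma$. The result satisfies $\varphi^+(p)\le2c(p)$, so it is light. It uses at most $2D(p)/\gamma+3$ arcs at $p$.

In Step 3, apply Lemma 5 to the bundles $N_e$ with $\pi_e=\min(1,w_e/(\gamma\kappa_e))$, and with $\pi_e=0$ if $w_e=0$. By (3), $z(N_e)\le w_e$, so the hypothesis holds. For each node $p$ use three rows supported on $\delta(p)$, with entries $\pi_e$, $z(N_e)$ and $w_e$. Then $d=6$. In the last two rows, $R_e/\pi_e\le\gamma\kappa_p$ whenever $0<\pi_e<1$.

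Put $\hat w_e=\Lambda\xi_ew_e$. The pair $(\hat z,\hat w)$ satisfies (3), and $\hat w$ uses at most $D(p)/\gamma+6$ edges at $p$. Furthermore,
$$\sum_{e\in\delta(p)}\hat z(N_e)\le\Lambda\Big(\sum_{e\in\delta(p)}z(N_e)+6\gamma\kappa_p\Big),\qquad \hat w(\delta(v))\le\Lambda(2\theta+6\gamma\theta)\le3\theta\quad(v\in W).$$
Lemma 6 with $\eta=\gamma$ turns $f$ into a feeding $\hat f$. It uses at most $3D(p)/\gamma+3$ arcs at $p$, and $\hat f^+(p)\le\Lambda(f^+(p)+3\gamma\kappa_p)$.

In Step 4, let $x$ be given by Lemma 7 for $(\hat z,\hat w)$, with $\omega=3\theta$. By (6) and (1),
$$x^+(p)+\hat f^+(p)\le\Lambda\big(\sigma_p+\ell_p+11\theta c(p)\big)-\sigma_p+12\theta c(p)\le\ell_p+32\theta c(p).$$
The last step uses $(\Lambda-1)(\sigma_p+\ell_p+11\theta c(p))\le8\theta^2(1/\theta+2)c(p)\le9\theta c(p)$.

Let $S\subseteq V-s$ be nonempty. If $S$ meets $A$, then $x^-(S)\ge1$. Otherwise, the load bound gives $\hat f^+(u)\le2\theta$ for all $u\in S$, and (2) gives $\hat f^-(S)\ge1-2\theta$. Apply Fact A to $x+\hat f$. The resulting trees use only the supports of $\varphi$, $\hat w$ and $\hat f$, which gives the degree bound. ∎

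*Proof of Theorem 1:* Take $\theta=\varepsilon/35$, where we may assume that $\varepsilon$ is the reciprocal of an integer. Dividing the multi-tree of Lemma 12 by $1+32\theta$ makes it feasible.

If $r^*>0$, a single tree of an optimal solution can carry rate $C_{\min}/n$. Hence $C_{\min}/n\le r^*\le C(s)$. Try the targets $C(s)(1+\theta)^{-j}$ down to $C_{\min}/(2n)$. One of them lies in $[r^*/(1+\theta),r^*]$, and it is accepted by (7) and Lemma 11. Its output has rate at least
$$\frac{1-2\theta}{(1+32\theta)(1+\theta)}\,r^*\ge(1-35\theta)r^*.$$
If all targets are rejected, then $r^*=0$ and we return the empty multi-tree. There are polynomially many targets, and each takes a constant number of polynomial-time stages. ∎

*Proof of Corollary 3:* Draw $T$ from an optimal solution for $r^+$. The degree bounds of that solution enter the proof only through the last two inequalities of (7). Split $\langle w^*\rangle_p$ and $\langle f^*\rangle_p$ according to whether $p$ is the parent or the child. The parent terms sum to at most $D(p)$. The child terms sum to at most $\rho$, because $p$ has at most one parent in $T$ and every positive $\kappa$ is at least $1/\rho$. So (7) holds with $D+\rho$ in place of $D$, and we run the algorithm with these bounds. ∎

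### B. Correctness and complexity proof: Nearly exact degrees

We prove Theorem 2. Put $\alpha=\varepsilon/3$ and $\theta=\alpha^2/20$. Call an edge *big* if both its ends are strong, and *small* otherwise. A virtual edge inherits the type of its real edge. Each big edge has exactly one virtual edge. A small edge $e\in\delta(p)$ satisfies $\kappa_e\le\min(\theta,c(p))$.

For a target $r$, find arc rates $x^0\ge0$ and a feeding $f$ such that, with $w_{uv}=x^0_{uv}+x^0_{vu}$:

- $(x^0)^-(S)\ge1$ for every $S\subseteq V-s$ that meets $A$;
- $w$ and $f$ satisfy the four inequalities in (7);
- $w(\delta_{\rm big}(p))+f^+(p)\le D(p)$ for all $p\in A$, where $\delta_{\rm big}(p)$ is the set of big edges at $p$.

This linear program is solvable in polynomial time by minimum cut separation. If $r\le r^*$, the arc marginals of $T'$ together with $f^*$ are feasible. For the last constraint, note that its two terms concern disjoint sets of edges.

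*Step 1: the feeding.* Let $U$ be the set of weak nodes that receive more than $\alpha$ from weak nodes under $f$.

For the nodes of $W\setminus U$, keep only the arcs from $A$ and rescale them to total one. By integrality of bipartite flows, each of these nodes can be assigned a single strong parent, so that each $p\in A$ is chosen at most $\lceil f^+(p)/(1-\alpha)\rceil$ times.

For the nodes of $U$, keep only the arcs from $W$ and rescale them to total one. The scaling factor is at most $1/\alpha$. Apply Lemma 6 with $\eta=\alpha^{-2}$ and $\gamma=1/20$. The result uses at most $2\alpha D(p)+3$ arcs at a weak node $p$, and loads it by at most $5c(p)/\alpha^2\le1/4$.

The two parts form a light feeding $\varphi$. Strong nodes have $1\le c(p)/\theta$, so $\varphi^+(p)=O(c(p)/\alpha^2)$ for all $p$.

*Step 2: separating big and small edges.* Define $M$ from $\varphi$, and put $z^0_{e,a,b}=w_e\mu_u(a)\mu_v(b)$. Then $z^0$ covers $M$. Indeed, for any fixed homes $h$, the image of $x^0$ sends rate $(x^0)^-(h^{-1}(S))\ge1$ into every nonempty $S\subseteq A-s$. By Fact A, it dominates an average of spanning trees. Averaging over independent homes gives the claim.

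We now contract $M$ in stages. By Fact B, $z^0$ covers every contraction. Discard the loops of the current matroid $M'$, and suppose that its rank $k$ is positive. The remaining elements have $z^0$-mass at least $k$. So either $z^0/\alpha$ has mass at least $k$ on the small elements, or $z^0/(1-\alpha)$ has mass at least $k$ on the big ones. Let $X$ be such a class, and let $\zeta$ be its scaled vector.

Take a maximal $\zeta'\le\zeta$ in the independence polytope of $M'|X$. Some nonempty $S\subseteq X$ is tight for $\zeta'$. If $\zeta'\ne\zeta$, this follows from maximality, and otherwise $X$ itself is tight. Record the minor $M'|S$ and the point $\zeta'|_S$ of its base polytope. Then contract $S$, and repeat until the rank is zero.

Taking direct sums of the recorded minors, we obtain matroids $M_1$ on big elements and $M_2$ on small elements. A base of $M_1$ together with a base of $M_2$ is a base of $M$. We also obtain points
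$$z^1\in B(M_1),\quad z^1\le z^0/(1-\alpha),\qquad z^2\in B(M_2),\quad z^2\le z^0/\alpha.$$

*Step 3: rounding.* Fact C gives a base $J$ of $M_1$ with at most $w(\delta_{\rm big}(p))/(1-\alpha)+2$ edges at each strong node $p$. This number is $O(c(p)/\alpha^2)$.

Apply Lemma 5 to $z^2$ with $\pi_e=\min(1,\alpha w_e/\kappa_e)$ for the small edges, and with $\pi_e=0$ if $w_e=0$. When $\pi_e<1$, we have $z^2(N_e)\le\kappa_e\pi_e/\alpha^2\le\pi_e/20$. At each node use a counting row and a row with entries $w_e$. Thus $\gamma=1/20$ and $d=4$. At most $\alpha D(p)+4$ small edges are kept at $p$.

Put $\hat w_e=4\xi_ew_e/(3\alpha)$ on the small edges. Their total weight at $p$ is at most
$$\frac4{3\alpha}\Big(\kappa_p+c(p)+\frac{4c(p)}\alpha\Big).$$
This is $O(c(p)/\alpha^3)$ by (1). For weak $p$ it is at most $8c(p)/\alpha^2<1$. On the big edges, let $\hat w$ be the indicator of $J$. The rounded point of $B(M_2)$, together with $J$, is a point $\hat z\in B(M)$ that satisfies (3) with $\hat w$.

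*Step 4: routing.* Apply Lemma 7 with $\omega=1$, and add $\varphi$. Every node $p$ uploads $O(c(p)/\alpha^3)$. By Lemma 7 and (2), every nonempty $S\subseteq V-s$ receives at least $1/2$. Fact A and scaling give a feasible multi-tree of rate $\Omega(\alpha^3)r$.

A strong node has at most $D(p)/(1-\alpha)+\alpha D(p)+7$ connections. A weak node has at most $3\alpha D(p)+8$. Both numbers are at most $(1+\varepsilon)D(p)+8$. Searching over targets as in Appendix A completes the proof. ∎

### C. Correctness and complexity proof: Multiple sessions

We prove Theorem 4. Assume that every $G[V^k]$ is connected and every source has positive capacity, since otherwise $\lambda^*=0$. Put $\theta=\varepsilon/(35q)$, and fix a target $\lambda\le\min_kC(s^k)/r^k$.

In session $k$ use the normalized capacities $c^k(p)=C(p)/(\lambda r^k)$ and the full bounds $D(p)$. Run Step 1 separately in each session. Solve all the relaxations together, with the additional constraints
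$$\sum_{k:\,p\in V^k}\lambda r^k\ell^k_p\le C(p)\qquad\forall p\in V.$$
If $\lambda\le\lambda^*$, the points constructed in Lemma 11 satisfy these constraints, because their loads are those of a feasible solution.

Apply Lemma 12 to each session. Node $p$ uploads at most $(1+32q\theta)C(p)$ in total and has at most $q(6D(p)/\theta^2+12)$ connections. If $\lambda^*>0$, keeping one tree per session shows that $\lambda^*\ge C_{\min}/(n\sum_kr^k)$. A geometric search with ratio $1+\theta$, followed by scaling, therefore achieves $(1-35q\theta)\lambda^*$ in polynomial time. ∎

### D. Proofs for the rounding and routing modules

*Proof of Lemma 5:* Write $\xi z$ for the vector with entries $\xi_iz_j$, $j\in N_i$. Fix $\xi_i=\pi_i$ when $\pi_i\in\{0,1\}$. The other indices form the set $I$ of *free* indices. The *range* of an element $j$ of a free bundle $N_i$ is $z_j/\pi_i$, and all other elements have range zero. The ranges in one bundle sum to at most $\gamma$.

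We maintain a list of minors whose ground sets partition that of $M$, such that any union of bases, one from each minor, is a base of $M$. Each minor is *live* or *retired*. Initially the list consists of $M$, which is live, and all rows are *active*. Let $P$ be the polytope defined by the fixed coordinates and the following constraints:

- $0\le\xi_i\le1/\pi_i$ for $i\in I$;
- the restriction of $\xi z$ to each live minor $L$ lies in $B(L)$;
- $\sum_iR_i\xi_i\le\sum_iR_i$ for each active row $R$.

Initially, setting all free coordinates to one gives a point of $P$. While $I\ne\emptyset$, compute a vertex $\xi$ of $P$ and perform one of these operations.

1. If a free coordinate equals $0$ or $1/\pi_i$, fix it.
2. If a live minor $L$ has a nonempty proper subset $S$ with $(\xi z)(S)=\mathrm{rk}_L(S)$, replace $L$ by the live minors $L|S$ and $L/S$.
3. If a live minor has total range at most $(d+1)\gamma$, retire it.
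4. If an active row has at most $d$ nonzero entries in free columns, deactivate it.

Each operation keeps the current $\xi$ in $P$.

Suppose that no operation applies. No bound on a free coordinate is tight. Nonnegativity of $\xi z$ follows from these bounds, so each live minor contributes only the equality for its ground set. The total range is at most $\gamma|I|$, so there are fewer than $|I|/(d+1)$ live minors. There are at most $d|I|/(d+1)$ active rows. Fewer than $|I|$ constraints are therefore tight, which is impossible at a vertex.

The number of operations is linear in the number of bundles, elements and rows. Each $P$ is described by the original data, so its vertices have polynomial bit length. The procedure thus runs in polynomial time.

A row constraint holds when it is deactivated. Afterwards at most $d$ of its terms change, each by at most $R_i/\pi_i$. This proves the second assertion.

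When a minor $L$ is retired, $\xi z$ restricts to a point of $B(L)$. The final vector differs from that point by at most $(d+1)\gamma$ in $\ell_1$ norm. For a subset $S$ of the ground set $N(L)$, put $k=\mathrm{rk}_L(N(L))-\mathrm{rk}_L(N(L)\setminus S)$. Since $k$ is a nonnegative integer, the final vector satisfies
$$(\xi z)(S)\ge\max\{0,\,k-(d+1)\gamma\}\ge(1-(d+1)\gamma)\,k.$$
By Fact B, $\xi z/(1-(d+1)\gamma)$ covers every retired minor. It also covers every live one, and hence it covers $M$. Take $\hat z$ to be a dominated point of $B(M)$. ∎

*Proof of Lemma 6:* Take the partition matroid whose bases choose one arc of the support of $f$ into each node of $U$. Use singleton bundles and $\pi_{uv}=\min(1,f_{uv}/(\eta\kappa_u))$. At each node, use a counting row for its incident arcs and a row with entries $f_{uv}$ on its outgoing arcs. Apply Lemma 5 with $d=3$. ∎

*Proof of Lemma 7:* Start one home walk at each weak node. Let $g(p)$ be the expected total number of visits to $p$ at positive times. Then
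$$g(p)=\sum_{v\in W}\varphi_{pv}\,(1+g(v)).$$
Since $\varphi$ is light, the maximum $\bar g$ of $g$ on $W$ satisfies $\bar g\le(1+\bar g)/2$. Hence $\bar g\le1$, and $g(p)\le2\varphi^+(p)$ for all $p$.

Draw a virtual spanning tree with marginals $z$, and orient it away from $s$. For each of its edges $(e,a,b)$ with $e=uv$, draw a home walk from $u$ conditioned to end at $a$, and one from $v$ conditioned to end at $b$. Together with $e$, they form a walk between $a$ and $b$. Traverse this walk in the direction of the virtual edge. Let $x$ be the expected number of traversals of each arc.

In every outcome, all strong nodes are reachable from $s$ along the traversed arcs. This proves the cut condition.

Each occurrence of $p$ on a walk is followed by an arc leaving $p$, unless it ends the walk. Exactly $\sigma_p$ walks end at $p$. The expected number of occurrences at time zero of a home walk is $\sum_{e\in\delta(p)}z(N_e)$. By (3), the expected number of home walks from a weak node $v$ that are conditioned to end at $a$ is at most $\omega\mu_v(a)$. Summing over $a$ removes the conditioning. The occurrences at positive times therefore number at most $\omega g(p)$ in expectation. This proves the load bound.

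Finally, $z$ decomposes into polynomially many trees, and the conditional traversal counts are solutions of linear systems. So $x$ can be computed exactly and deterministically. ∎

### E. Proofs of the hardness results

*Proof of Theorem 8:* Take a Set Cover instance with sets of size at most $b$, in which each element lies in at most $d$ sets, and take an integer $k\ge1$.

For each set $S$, create a node $a_S$ of capacity zero and a supplier $p_S$ of capacity one. For each element $i$, create a node $a_i$ of capacity zero and a supplier $p_i$ of capacity $1-1/b$. Join $p_i$ to $a_i$. Join $p_S$ to $a_S$ and to every $a_i$ with $i\in S$. Add a hub adjacent to all the nodes $a_S$. Join the source to the hub and to all suppliers. The source and the hub have capacity $n$. The hub has degree bound $k+1$, and all other bounds are $n$.

A cover of size at most $k$ gives rate one, as follows. The source feeds its neighbors. For $S$ in the cover, the hub feeds $a_S$, and $p_S$ sends $1/b$ to each of its elements. Every other $p_S$ feeds $a_S$, and each $p_i$ sends $1-1/b$. These arc rates are acyclic and give each receiver at least one unit, so Fact A applies.

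Conversely, suppose that the sets connected to the hub miss an element $i$ that lies in $j\le d$ sets. Consider the $j+1$ receivers $a_i$ and $a_S$, $S\ni i$. Their possible parents have total capacity $j+1-1/b$. The rate is therefore at most $1-1/(b(d+1))$. Any higher rate yields a cover whose size is at most the degree of the hub.

We try all $k$ and keep the smallest cover found. Part 1 follows because Set Cover is NP-hard to approximate within some constant times the logarithm of the instance size [15]. Part 2 follows because Vertex Cover in cubic graphs is APX-hard [16]. There $b=3$ and $d=2$, and the additive constant is negligible on large instances.

For part 3, we use the standard star reduction. Make each set a helper of capacity $n$, adjacent to the source and to its elements. Make the elements receivers of capacity zero. The source has capacity $n$ and degree bound $k$, and all other bounds are $n$. A positive rate is possible exactly when the helpers connected to the source form a cover. ∎

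*Proof of Theorem 9:* Bamas, Laekhanukit, Li and Rohwedder [17] study the following problem. We are given a digraph on $n_0$ vertices, a root $s$, a set $L$ of terminals, and integer bounds $0\le b_v\le n_0$. We are promised an out-tree with leaf set $L$ and out-degrees at most $b_v$, and must find one that violates the bounds by a small factor. They prove that a polynomial-time subpolynomial approximation for this problem gives one for Directed Steiner Tree. We show that the assumed algorithm gives a polylogarithmic factor.

Set $b_v=0$ on $L$, and delete all arcs that leave vertices with $b_v=0$. For a nonempty $L'\subseteq L$, build the following overlay on top of the original vertices, with source $s$.

- Add a sink $o$. For each $\tau\in L'$, add a *gate* of capacity $1/|L'|$, adjacent to $\tau$ and $o$.
- Let $P$ be a power of two in $[n_0^3,2n_0^3)$. Replace each arc $(u,v)$ by a complete binary tree with $P$ leaves, whose root is adjacent to $u$. Join each leaf to $v$ through its own *forward node* of capacity $1/P$.
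- Call the original vertices and the binary tree nodes *core nodes*, and let $n_1$ be their number. Join $o$ to each core node other than $s$ through $n_1^3$ private *return nodes*, each of capacity $1/n_1^3$.

The core nodes and $o$ have capacity $n$, which is polynomial in $n_0$. The out-degree bounds are $\max(b_v,1)$ at original vertices, $2$ at binary tree nodes, and $n$ elsewhere.

We first show that $r^+\ge1$. Put rate one from $u$ to the root for $(u,v)$ whenever $(u,v)$ belongs to the promised out-tree. Put rate one down every binary tree and into its forward nodes, from each terminal to its gate, and from $o$ to each return node. Let the gates, forward nodes and return nodes send their full capacity onwards. These rates respect all bounds. They support a unit flow from $s$ to $o$, and a unit flow from $o$ to every other receiver. Fact A gives rate one.

Let $\beta$, polylogarithmic in $n_0$, bound $\log^an$ for all choices of $L'$. The algorithm returns a multi-tree of rate at least $1/\beta$ with out-degrees at most $\beta D$. Consider the path from $s$ to $o$ in each tree. Call it *bad* if it steps from an original vertex to a forward node, or from a core node to a return node.

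The original vertices have at most $\beta n_0^2$ children in total, and the core nodes have at most $\beta n_1^2$. The paths through any intermediate node have total rate at most its capacity. So the bad paths have total rate at most
$$\frac{\beta n_0^2}{P}+\frac{\beta n_1^2}{n_1^3}\le\frac{2\beta}{n_0}\le\frac1{2\beta}$$
for large $n_0$. Smaller instances are solved by enumeration.

Every other path crosses the binary trees from root to leaf, and enters $o$ through a gate. Each gate carries at most $1/|L'|$. Hence at least $|L'|/(2\beta)$ terminals are reachable using those arcs $(u,v)$ whose binary tree root is a child of $u$. Each vertex $u$ has at most $\beta b_u$ such arcs.

Repeat on the unreached terminals. After $O(\beta\log n_0)$ rounds, all terminals are reached. Pruning the union of the selected arcs gives an out-tree with leaf set $L$ and out-degrees $O(\beta^2\log n_0)\,b_v$. ∎
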